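\documentclass[journal,letterpaper,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\newcommand\diag{\operatorname{diag}}
\newcommand\tr{\operatorname{trace}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\eCov{\operatorname{eCov}}
\newcommand\sCov{\operatorname{sCov}}
\newcommand\one{\mathbf 1}
\newcommand\rowt{\otimes^{row}}

\begin{document}

\title{A Short Proof of the Identifiability of Covarion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a covarion model, a site in a biological sequence moves among $c$
hidden classes as it evolves, and its current class governs
substitutions among $\kappa$ observable states. Allman and Rhodes
proved that generic numerical parameters of such models are
identifiable on a known binary tree with at least seven leaves, when
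$c<\kappa$ for the general model and $c\le\kappa$ for two submodels.
This paper gives a short proof, using only elementary linear algebra
and the fact that a non-zero analytic function vanishes on a set of
measure zero. The proof covers $c\le\kappa$ for all three models. With
one small change it also allows any number of classes, provided the
tree is large enough.
\end{abstract}

\begin{IEEEkeywords}
phylogenetics, covarion models, generic identifiability, reversible
Markov processes
\end{IEEEkeywords}

\section{Introduction}

The parameters of a model of sequence evolution can be estimated
consistently only if they are \emph{identifiable}, that is, determined
by the distribution of what is observed. For the basic Markov models
on trees this question was settled by Chang \cite{Chang}. It is harder
when part of the state of the process is hidden even at the leaves.

Covarion models are of this kind. A site carries an unobserved class,
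such as `slow' or `fast,' which changes over time and controls the
substitution process. Tuffley and Steel \cite{TS} formulated a
two-class version. We consider three nested extensions of it,
$$\sCov\subset\eCov\subset\Cov,$$
the scaled model \cite{Galt,GRDH}, the model with equal stationary
distributions \cite{GasGui}, and the general model \cite{Whelan}.

Allman and Rhodes showed in \cite{ARtree} that the tree topology is
identifiable for \emph{generic} parameters, meaning all those outside
a set of measure zero, if the number $c$ of classes is less than the
number $\kappa$ of observable states. In \cite{AR} they proved generic
identifiability of the numerical parameters on a known tree, for
$c\le\kappa$ in the models $\sCov$ and $\eCov$, and for $c<\kappa$ in
$\Cov$. Their proof, the only one we know of, applies Kruskal's
theorem on three-way arrays \cite{Kruskal} at both ends of an edge. To
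check its hypotheses, they compute a derivative of order $c(c-1)/2$ of
a determinant. The rate matrix emerges with its states in an unknown
order, which they restore by classifying the maximal cliques of a
graph. That step cannot tell classes from observable states in $\Cov$
when $c=\kappa$, and this case is left open in \cite{AR}.

\smallskip

We give a proof that needs none of these three steps. Kruskal's
theorem is replaced by a cancellation in one matrix equation. The
derivative computation is avoided by turning off class switching and
taking the class rates to be $0,1,\dots,c-1$. The required rank
condition then says only that a non-zero polynomial of degree less
than $\kappa$ cannot have $\kappa$ roots. Finally, we find the
observable part of each state \emph{before} its class, using the same
decreasing function that determines edge lengths. The classes can then
be read off at once, and $c=\kappa$ is no longer special.

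Several ingredients are taken from \cite{AR}: the six-leaf subtree and
the rank conditions on it, the testing of those conditions at a point
with edges of length zero, the use of positive definiteness to align
the two ends of an edge, and the monotonicity argument for edge
lengths. Our cancellation is a form of the simultaneous
diagonalization argument often attributed to Jennrich; see
\cite{LRA,Chang} and \cite[Section 4.1]{ARSV}. Allman and Rhodes
mention, without details, that such an argument could stand in for
Kruskal's theorem. No result of these papers is assumed below.

\smallskip

Section \ref{sec:models} defines the models, and Section
\ref{sec:results} states the results. The main theorem is proved in
Sections \ref{sec:diag}--\ref{sec:edges}. Section \ref{sec:more},
which is not needed for that proof, treats larger numbers of classes.

\section{The Covarion Models and Their Parameters}\label{sec:models}

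We keep the terminology of \cite{AR}. Fix $c\ge1$ and $\kappa\ge2$,
and write $[m]=\{1,\dots,m\}$. A \emph{state} is a pair
$(i,j)\in[c]\times[\kappa]$, with \emph{class} $i$ and \emph{base}
$j$. Only bases are observable. Vectors are columns, $\mathbf e_j$ is
a standard basis vector, and $\one$ is a vector of ones. A \emph{rate
matrix} has non-negative off-diagonal entries and zero row sums.

The general model $\Cov(c,\kappa)$ has a $c\kappa\times c\kappa$ rate
matrix $R$ and a positive probability vector $\boldsymbol\mu$ on the
states. With $D=\diag(\boldsymbol\mu)$, these satisfy:
\begin{enumerate}
\item[(1)] Base changes within class $i$ follow a
$\kappa\times\kappa$ rate matrix $Q_i$, so $R((i,j),(i,k))=Q_i(j,k)$
for $j\ne k$. The $Q_i$ are distinct, and with at most one exception
they have positive off-diagonal entries.
\item[(2)] $R(a,b)=0$ if the states $a,b$ differ in both class and
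base.
\item[(3)] $DR$ is symmetric, and $\tr(DR)=-1$.
\end{enumerate}
Some $Q_i$ is non-zero, by (1) if $c\ge2$ and by (3) if $c=1$.

The submodel $\eCov(c,\kappa)$ requires
$$R=\diag(Q_1,\dots,Q_c)+S\otimes I_\kappa,\qquad
\boldsymbol\mu=\boldsymbol\sigma\otimes\boldsymbol\pi,$$
where the $Q_i$ are reversible with a common stationary distribution
$\boldsymbol\pi$, and $S$ is a reversible $c\times c$ rate matrix with
stationary distribution $\boldsymbol\sigma$. The submodel
$\sCov(c,\kappa)$ requires also that $Q_i=r_iQ$ for one rate matrix
$Q$ and scalars $r_i\ge0$.

Let $T$ be an unrooted binary tree with edge lengths $t_e>0$. A state
is drawn from $\boldsymbol\mu$ at a root, and passes along each edge
$e$ with transition matrix $\exp(t_eR)$. By reversibility, the choice
of root does not matter. We observe the joint distribution of the
bases at the leaves. Let $J$ be the $c\kappa\times\kappa$ matrix whose
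row $(i,j)$ is $\mathbf e_j^T$. Then
$$L(t)=\exp(tR)J$$
gives the distribution of the base after time $t$, for each initial
state.

The \emph{numerical parameters} are
$\theta=(\boldsymbol\mu,R,\{t_e\})$. They determine the other
quantities above, once a scale is fixed for $Q$ in $\sCov$. Permuting
the classes does not change the observed distribution.

\smallskip

To speak of measure zero we need coordinates. A reversible rate matrix
$M$ with positive stationary distribution $\mathbf p$ is specified by
$\mathbf p$ and the \emph{flows} $p_aM(a,b)=p_bM(b,a)$, $a\ne b$,
which are arbitrary non-negative numbers. For $\Cov$ we use
$\boldsymbol\mu$ and the flows of $R$ permitted by (2). For $\eCov$ we
use $\boldsymbol\sigma,\boldsymbol\pi$ and the flows of $S$ and the
$Q_i$. For $\sCov$ we use $\boldsymbol\sigma,\boldsymbol\pi$, the
flows of $S$ and $Q$, and the $r_i$. Include the edge lengths, and
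drop the scale normalizations. Up to a null set, each parameter space
is then a product $\Theta$ of open simplices and open half-lines. Thus
$\Theta$ is connected, and $R$ is analytic on it.

Our exceptional set will be defined by the matrices $t_eR$ alone. It
is therefore invariant under the rescalings
$(R,t_e)\mapsto(\lambda R,t_e/\lambda)$ and
$(Q,r_i)\mapsto(\lambda Q,r_i/\lambda)$. By Fubini's theorem, if it is
null in $\Theta$ then it is null in the normalized parameter space.

\section{Statement of Results and Overview}\label{sec:results}

The following contains the main theorem of \cite{AR}, and adds the
case $c=\kappa$ for $\Cov$.

\smallskip

\begin{thm}\label{thm:main}
Let $T$ be a binary tree with $n\ge7$ leaves, and let $c\le\kappa$. In
each of the models $\Cov(c,\kappa)$, $\eCov(c,\kappa)$, and
$\sCov(c,\kappa)$ on $T$, a generic $\theta$ has this property: every
parameter choice $\theta'$ for $\Cov(c,\kappa)$ on $T$ with the same
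distribution at the leaves is obtained from $\theta$ by permuting the
classes.
\end{thm}

\smallskip

The same method gives an extension.

\smallskip

\begin{thm}\label{thm:more}
The conclusion of Theorem \ref{thm:main} holds whenever $n>6\ell$ and
$c\le\kappa^\ell$ for some integer $\ell\ge1$.
\end{thm}

\smallskip

If $n\ge7$, the internal vertices of $T$ form a tree with at least
five vertices and degrees at most three. This is not a star, so it
contains a path $v_1v_2v_3v_4$. Choose one leaf in each of the six
branches leaving the path. These leaves span the tree of Figure
\ref{fig:six}, whose edges are edge-disjoint paths in $T$.

\begin{figure}[h]
\centering
\setlength{\unitlength}{1pt}
\begin{picture}(220,76)(0,0)
\put(40,35){\line(1,0){141}}
\put(40,35){\line(-1,1){26}}
\put(40,35){\line(-1,-1){26}}
\put(181,35){\line(1,1){26}}
\put(181,35){\line(1,-1){26}}
\put(87,35){\line(0,1){28}}
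\put(134,35){\line(0,1){28}}
\put(6,61){$1$}\put(6,3){$2$}
\put(84,66){$3$}\put(131,66){$4$}
\put(210,61){$5$}\put(210,3){$6$}
\put(39,25){$v_1$}\put(83,25){$v_2$}
\put(130,25){$v_3$}\put(172,25){$v_4$}
\put(59,39){$t_7$}\put(106,39){$t_0$}\put(153,39){$t_8$}
\end{picture}
\caption{A six-leaf subtree of $T$. The pendant edge at leaf $k$ has
length $t_k$.}\label{fig:six}
\end{figure}

Let $X\rowt Y$ be the matrix whose rows are the tensor products of
corresponding rows of $X$ and $Y$, and set
\begin{align*}
A&=\exp(t_7R)\bigl(L(t_1)\rowt L(t_2)\bigr),& U&=L(t_3),\\
B&=\exp(t_8R)\bigl(L(t_5)\rowt L(t_6)\bigr),& V&=L(t_4).
\end{align*}
Given the state at $v_2$, the rows of $A$ and $U$ are the
distributions of the bases at leaves $1,2$ and at leaf $3$. The
matrices $B$ and $V$ play the same role at $v_3$. All four have
$c\kappa$ rows, each summing to $1$.

Call $\theta$ \emph{nondegenerate} if $A$ and $B$ have rank $c\kappa$,
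and neither $U$ nor $V$ has two equal rows. After a preliminary lemma
in Section \ref{sec:diag}, we show in Section \ref{sec:central} that
for nondegenerate $\theta$ the distribution determines
$\boldsymbol\mu$ and $R$ up to a permutation of the states. Section
\ref{sec:generic} shows that generic parameters are nondegenerate, and
is the only place where $c\le\kappa$ is used. Section
\ref{sec:classes} shows that the permutation merely renames classes,
and Section \ref{sec:edges} recovers the edge lengths.

\section{Diagonalizing the rate matrix}\label{sec:diag}

Two leaves at distance $t$ show the same base with probability
$$f(t)=\tr\bigl(J^TD\exp(tR)J\bigr).$$
We use this formula to define $f$ for negative $t$ as well.

\smallskip

\begin{lem}\label{lem:diag}
The matrix $R$ is diagonalizable with real eigenvalues, $D\exp(tR)$ is
symmetric positive definite for every real $t$, and $f$ is strictly
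decreasing on $\mathbb R$.
\end{lem}

\begin{IEEEproof}
By (3), $D^{1/2}RD^{-1/2}$ is symmetric, so it has an orthonormal
eigenbasis $\mathbf z_k$ with real eigenvalues $\beta_k$. Since
$\exp(tR)$ is stochastic for $t\ge0$, all $\beta_k\le0$. For the basis
$\mathbf w_k=D^{1/2}\mathbf z_k$ we have
\begin{align*}
D\exp(tR)&=\sum_k e^{\beta_kt}\,\mathbf w_k\mathbf w_k^T,\\
f(t)&=\sum_k e^{\beta_kt}\,\|J^T\mathbf w_k\|^2.
\end{align*}
The first formula gives positive definiteness. In the second, each
term is constant or strictly decreasing. Not all are constant, because
$f'(0)=\sum_{i,j}\mu_{(i,j)}Q_i(j,j)<0$.
\end{IEEEproof}

\section{Identifying the rate matrix on the central edge}
\label{sec:central}

From now on, primes mark quantities that belong to $\theta'$.

\smallskip

\begin{lem}\label{lem:central}
Suppose $\theta$ is nondegenerate and $\theta'$ gives the same
distribution at the leaves. Then there is a permutation matrix $G$
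with
$$\boldsymbol\mu'=G\boldsymbol\mu,\qquad R'=GRG^T,\qquad U'=GU.$$
\end{lem}

\begin{IEEEproof}
Let $K=D\exp(t_0R)$ be the joint distribution of the states at $v_2$
and $v_3$. Let $U_x$ and $V_y$ be the diagonal matrices formed from
column $x$ of $U$ and column $y$ of $V$, so that
$\sum_xU_x=\sum_yV_y=I$. Fix bases $x,y$ at leaves $3,4$, and arrange
the six-leaf probabilities in a matrix, with rows indexed by the bases
at leaves $1,2$ and columns by those at leaves $5,6$. By the Markov
property this matrix is
\begin{equation}\label{eq:slice}
A^TU_xKV_yB=A'^TU'_xK'V'_yB'.
\end{equation}

Summing over $x$ and $y$ gives $A^TKB=A'^TK'B'$. The left side has
rank $c\kappa$ and the same row space as $B$. This space lies in the
row space of $B'$, which has only $c\kappa$ rows, so $B'=HB$ for an
invertible $H$. By transposition, $A'=GA$ for an invertible $G$. Row
sums give $G\one=H\one=\one$. Since $A$ and $B$ have full row rank, we
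may cancel them from (\ref{eq:slice}):
\begin{equation}\label{eq:cancel}
U_xKV_y=G^TU'_xK'V'_yH.
\end{equation}

Summing (\ref{eq:cancel}) over $x$ and $y$ gives $K=G^TK'H$. Summing
over $y$ alone then gives $U_xG^TK'H=G^TU'_xK'H$. Cancel $K'H$ and
transpose, to get
\begin{equation}\label{eq:intertwine}
GU_x=U'_xG\quad\text{for all }x.
\end{equation}
Thus $G(a,b)\ne0$ forces row $b$ of $U$ to equal row $a$ of $U'$. The
rows of $U$ are distinct, so each row of $G$ has at most one non-zero
entry. As $G$ is invertible and $G\one=\one$, it is a permutation
matrix. Applying (\ref{eq:intertwine}) to $\one$ gives $U'=GU$. In the
same way, summing (\ref{eq:cancel}) over $x$ gives $HV_y=V'_yH$, so
$H$ is a permutation matrix.

Since $K$ and $K'$ are symmetric and $HH^T=GG^T=I$,
$$K^2=KK^T=G^TK'^2G=(G^TK'G)^2.$$
Positive definite square roots are unique, so $K=G^TK'G$ by Lemma
\ref{lem:diag}. Row sums give $\boldsymbol\mu=G^T\boldsymbol\mu'$.
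Hence $D=G^TD'G$, and
$$\exp(t_0R)=\exp(t'_0\,G^TR'G).$$
A diagonalizable matrix with real eigenvalues is determined by its
exponential, which has the same eigenspaces. Therefore
$t_0R=t'_0\,G^TR'G$. Multiplying by $D$ and taking traces gives
$t_0=t'_0$, and so $R=G^TR'G$.
\end{IEEEproof}

\section{Construction of nondegenerate parameters}\label{sec:generic}

We use the standard fact that a real analytic function on a connected
open subset of $\mathbb R^d$ either is identically zero or has a zero
set of Lebesgue measure zero \cite{Mityagin}. We also need one special
rate matrix. The property below is classical for rank-one changes of a
diagonal matrix \cite{BNS}.

\smallskip

\begin{lem}\label{lem:Q}
There is a symmetric $\kappa\times\kappa$ rate matrix $Q$ with
$\kappa$ distinct eigenvalues, none of whose eigenvectors has a zero
entry.
\end{lem}

\begin{IEEEproof}
Take $Q=\mathbf q\mathbf q^T-\diag(\mathbf q)$, where $\mathbf q$ is a
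probability vector with distinct positive entries. An eigenvector
$\mathbf u$ with eigenvalue $\lambda$ satisfies
$(\lambda+q_k)u_k=q_k\,\mathbf q^T\mathbf u$ for all $k$. If some
$u_j=0$, then $\mathbf q^T\mathbf u=0$, so $(\lambda+q_k)u_k=0$ for
all $k$. Then $\mathbf u$ has exactly one non-zero entry, which
contradicts $\mathbf q^T\mathbf u=0$. The eigenvalues are distinct,
since an eigenspace of dimension two or more would contain an
eigenvector with a zero entry.
\end{IEEEproof}

\smallskip

\begin{lem}\label{lem:generic}
If $c\le\kappa$, generic parameters of each of the three models are
nondegenerate.
\end{lem}

\begin{IEEEproof}
Degeneracy means that one of finitely many analytic functions on
$\Theta$ vanishes: $\det(AA^T)$, $\det(BB^T)$, or the squared distance
between two rows of $U$ or of $V$. We must show that none is
identically zero. By continuity we may test them at boundary points
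where some flows, $r_i$, or edge lengths are zero, and we may use a
different point for each function.

Take $Q$ from Lemma \ref{lem:Q}, uniform $\boldsymbol\sigma$ and
$\boldsymbol\pi$, and
\begin{equation}\label{eq:witness}
S=0,\qquad Q_i=(i-1)Q.
\end{equation}
This choice is available in all three models. Now $R$ is block
diagonal, so with $t_1=1$ and $t_2=t_7=0$, row $(i,j)$ of
$A=L(1)\rowt L(0)$ is
$$\bigl(\mathbf e_j^T\exp((i-1)Q)\bigr)\otimes\mathbf e_j^T.$$
Suppose a combination of these rows, with coefficients $\gamma_{ij}$,
is zero. Multiply it by $\mathbf u\otimes\mathbf e_j$, where
$\mathbf u$ is an eigenvector of $Q$ with eigenvalue $\lambda$. This
gives
$$u_j\sum_{i=1}^c\gamma_{ij}\,(e^{\lambda})^{i-1}=0.$$
As $u_j\ne0$, the polynomial $\sum_i\gamma_{ij}z^{i-1}$ has $\kappa$
distinct roots $e^\lambda$. Its degree is less than $c\le\kappa$, so
all $\gamma_{ij}=0$. Thus $A$ has rank $c\kappa$.

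In particular, any two rows of $L(1)\rowt L(0)$ differ, so the same
two rows differ in $L(1)$ or in $L(0)$. They therefore differ in $U$
for $t_3=1$ or for $t_3=0$. The functions coming from $B$ and $V$ are
handled symmetrically.
\end{IEEEproof}

\smallskip

\begin{rem}
The point (\ref{eq:witness}) has $Q_1=0$. For $c\ge2$ the lemma, and
with it Theorem \ref{thm:main}, therefore also holds for the submodels
in which one class is required to be invariable. The Tuffley--Steel
model is one of these.
\end{rem}

\section{Identifying bases and classes}\label{sec:classes}

It remains to use the equation $U'=GU$.

\smallskip

\begin{lem}\label{lem:classes}
The permutation $G$ of Lemma \ref{lem:central} acts on states by
$(i,j)\mapsto(\psi(i),j)$, for some permutation $\psi$ of the classes.
\end{lem}

\begin{IEEEproof}
Since $R'=GRG^T$, the equation $U'=GU$ reads
$G\exp(t'_3R)G^TJ=G\exp(t_3R)J$. With $s=t_3-t'_3$, which may have
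either sign, this says
$$G^TJ=L(s).$$
Every row of $L(s)$ thus has Euclidean norm $1$. By the symmetry of
$D\exp(sR)$,
$$f(2s)=\tr\bigl(L(s)^TDL(s)\bigr)=\sum_a\mu_a=1=f(0).$$
Lemma \ref{lem:diag} forces $s=0$, so $G^TJ=J$. In other words, $G$
preserves the base of every state.

Suppose $Q_i$ has positive off-diagonal entries. Any two states of
class $i$ have different bases and are joined by a positive rate in
$R$. Their images then have different bases and are joined by a
positive rate in $R'$, so they lie in one class, by condition (2) of
Section \ref{sec:models}. Hence $G$ maps class $i$ onto a class. This
applies to all classes but at most one, and a remaining class must map
onto the class that is left.
\end{IEEEproof}

\section{Identifying the lengths of all edges}\label{sec:edges}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:generic} we may assume $\theta$ is nondegenerate.
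Let $\theta'$ give the same distribution. By Lemmas \ref{lem:central}
and \ref{lem:classes}, after permuting the classes of $\theta'$ we
have $\boldsymbol\mu'=\boldsymbol\mu$ and $R'=R$, so both parameter
choices have the same function $f$.

Leaves $x,y$ of $T$ at distance $d(x,y)$ show the same base with
probability $f(d(x,y))$. Since $f$ is injective, $\theta$ and
$\theta'$ give the same distances between leaves. These determine the
edge lengths by the usual formula
$$2t_e=d(x_1,y_1)+d(x_2,y_2)-d(x_1,x_2)-d(y_1,y_2).$$
Here $x_1,x_2$ are leaves in the two branches at one end of $e$, and
$y_1,y_2$ are leaves in the two branches at the other. If an end of
$e$ is a leaf, that leaf is taken twice.
\end{IEEEproof}

\section{Allowing more classes on larger trees}\label{sec:more}

For mixtures of general Markov models, which have no class switching,
Rhodes and Sullivant \cite{RS} identified exponentially many classes
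by grouping many leaves together. The same device applies here,
because Lemma \ref{lem:central} uses only the ranks and row sums of
$A$ and $B$.

\smallskip

\begin{IEEEproof}[Proof of Theorem \ref{thm:more}]
Root $T$ at a centroid, an internal vertex with at most $n/2$ leaves
in each of its branches. The vertices with more than $\ell$ leaves
below them form a subtree $T_0$, with $m$ vertices, say. Each of the
$m+2$ branches leaving $T_0$ has at most $\ell$ leaves. Since
$n>6\ell$, we get $m\ge5$, so $T_0$ contains a path $v_1v_2v_3v_4$.

Every edge of $T_0$ has more than $\ell$ leaves on each side. We may
therefore replace each of the pairs $1,2$ and $5,6$ in Figure
\ref{fig:six} by $\ell+1$ leaves at the same end of the path. Let $A$
and $B$ give the distributions of the bases in these two groups,
conditional on the states at $v_2$ and $v_3$. Equation
(\ref{eq:slice}) still holds, and only Lemma \ref{lem:generic} has to
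be checked again.

Use the rates (\ref{eq:witness}). Give the pendant edges of the first
group the lengths $\tau_1,\dots,\tau_\ell,0$, and give all other edges
length $0$. Then
$$A=L(\tau_1)\rowt\cdots\rowt L(\tau_\ell)\rowt L(0).$$
By avoiding finitely many hyperplanes, choose the $\tau_k>0$ so that
the $\kappa^\ell$ sums $\tau_1\lambda_1+\dots+\tau_\ell\lambda_\ell$
are distinct, where each $\lambda_k$ ranges over the eigenvalues of
$Q$. Multiply a vanishing combination of the rows of $A$ by
$\mathbf u_1\otimes\dots\otimes\mathbf u_\ell\otimes\mathbf e_j$,
where $\mathbf u_k$ is an eigenvector for $\lambda_k$. This shows that
$\sum_i\gamma_{ij}z^{i-1}$ vanishes at the exponentials of all
$\kappa^\ell\ge c$ sums, so it is zero, and $A$ has rank $c\kappa$. It
follows that any two rows differ in $L(0)$ or in some $L(\tau_k)$,
which deals with $U$. The same argument applies to $B$ and $V$.
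\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{ARtree}
E.~S. Allman and J.~A. Rhodes.
\newblock The identifiability of tree topology for phylogenetic
models, including covarion and mixture models.
\newblock {\em J. Comput. Biol.}, 13(5):1101--1113, 2006.

\bibitem{AR}
E.~S. Allman and J.~A. Rhodes.
\newblock The identifiability of covarion models in phylogenetics.
\newblock {\em IEEE/ACM Trans. Comput. Biol. Bioinform.},
6(1):76--88, 2009.
\newblock {\tt arXiv:0801.2982}.

\bibitem{ARSV}
E.~S. Allman, J.~A. Rhodes, E.~Stanghellini, and M.~Valtorta.
\newblock Parameter identifiability of discrete {B}ayesian networks
with hidden variables.
\newblock {\em J. Causal Inference}, 3(2):189--205, 2015.
\newblock {\tt arXiv:1406.0541}.

\bibitem{BNS}
J.~R. Bunch, C.~P. Nielsen, and D.~C. Sorensen.
\newblock Rank-one modification of the symmetric eigenproblem.
\newblock {\em Numer. Math.}, 31:31--48, 1978.

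\bibitem{Chang}
J.~T. Chang.
\newblock Full reconstruction of {M}arkov models on evolutionary
trees: identifiability and consistency.
\newblock {\em Math. Biosci.}, 137(1):51--73, 1996.

\bibitem{Galt}
N.~Galtier.
\newblock Maximum-likelihood phylogenetic analysis under a
covarion-like model.
\newblock {\em Mol. Biol. Evol.}, 18(5):866--873, 2001.

\bibitem{GasGui}
O.~Gascuel and S.~Guindon.
\newblock Modelling the variability of evolutionary processes.
\newblock In O.~Gascuel and M.~Steel, editors, {\em Reconstructing
Evolution: New Mathematical and Computational Advances}, pages
65--107. Oxford University Press, 2007.

\bibitem{GRDH}
S.~Guindon, A.~G. Rodrigo, K.~A. Dyer, and J.~P. Huelsenbeck.
\newblock Modeling the site-specific variation of selection patterns
along lineages.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 101:12957--12962, 2004.

\bibitem{Kruskal}
J.~B. Kruskal.
\newblock Three-way arrays: rank and uniqueness of trilinear
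decompositions, with application to arithmetic complexity and
statistics.
\newblock {\em Linear Algebra Appl.}, 18(2):95--138, 1977.

\bibitem{LRA}
S.~E. Leurgans, R.~T. Ross, and R.~B. Abel.
\newblock A decomposition for three-way arrays.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 14(4):1064--1083, 1993.

\bibitem{Mityagin}
B.~S. Mityagin.
\newblock The zero set of a real analytic function.
\newblock {\em Math. Notes}, 107:529--530, 2020.
\newblock {\tt arXiv:1512.07276}.

\bibitem{RS}
J.~A. Rhodes and S.~Sullivant.
\newblock Identifiability of large phylogenetic mixture models.
\newblock {\em Bull. Math. Biol.}, 74(1):212--231, 2012.
\newblock {\tt arXiv:1011.4134}.

\bibitem{TS}
C.~Tuffley and M.~Steel.
\newblock Modeling the covarion hypothesis of nucleotide substitution.
\newblock {\em Math. Biosci.}, 147(1):63--91, 1998.

\bibitem{Whelan}
S.~Whelan.
\newblock Spatial and temporal heterogeneity in nucleotide sequence
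evolution.
\newblock {\em Mol. Biol. Evol.}, 25(8):1683--1694, 2008.

\end{thebibliography}

\end{document}
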